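\documentclass[journal]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newenvironment{proof}{\quad{\it Proof:\ }}{\hfill\IEEEQED\par}
\newenvironment{proof-of}[1]{\quad{\it Proof of #1:\ }}{\hfill\IEEEQED\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Limits on the Existence of Structured Gramians with Application to Nearly Monotone Biochemical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured balancing of the Linear Noise Approximation relies on block-diagonal Gramians. Sootla and Anderson construct them for $\mH$ drift matrices, and conjecture that such drifts are connected with near monotonicity. We quantify this connection for drift matrices which, before a uniform dilution term is added, have a negative diagonal and cannot be made exponentially unstable by varying the time scales of the species over time. Even in this class the Gramians may not exist. We give a six-species bimolecular mass-action network, one interaction away from monotone and with a rate-independent Lyapunov function, that has none when one particular species is retained. We then determine, up to absolute constants, the worst-case factor by which the diagonal must be multiplied to restore them. Whatever the number of species, it is of order $\chi$ for networks made of $\chi$ monotone modules, and of order $\sqrt{\ell}$ for networks $\ell$ interactions away from monotone. In the second case the drift even becomes an $\mH$ matrix. The lower bounds hold for Gramians with two full blocks, and use mass-action networks with dilution and many reactants per reaction.
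\end{abstract}

\section{Introduction - Models}
A reduced model of a reaction network is most useful when the species of interest can still be recognised in it. Consider a network with macroscopic dynamics $\dot x=Sf(x)$, where $S$ is the stoichiometry matrix and $f$ collects the reaction rates. Near a steady state $x_{ss}$, the \emph{Linear Noise Approximation} (LNA) describes the fluctuations by
\begin{equation}\label{eq:lna}
\dot\eta=A\eta+B\dot w,\qquad y=C\eta,
\end{equation}
where $A$ is the Jacobian at $x_{ss}$, $w$ is a Wiener process and $C$ selects the species to be retained. Building on~\cite{SM09}, Sootla and Anderson~\cite{SA15} reduce~\eqref{eq:lna} by a projection that leaves these species untouched, and prove an $\mathbb H_\infty$ error bound. Their method needs block-diagonal generalised Gramians, which a stable system need not have.

Diagonal Gramians exist when $A$ has a negative diagonal and is strictly diagonally dominant after scaling. For these $\mH$ matrices they can be found by linear algebra alone~\cite{HS85},~\cite[Theorem~3]{SA15}. The authors of~\cite{SA15} report that many biochemical models have diagonal Gramians, and that the drift is often an $\mH$ matrix. In~\cite[Section~V-C]{SA15} they conjecture, informally, a connection with \emph{near monotonicity}~\cite{Son07}: the deletion of a few interactions often leaves a monotone network. If this explains the observation, one would hope to extend their existence theorem accordingly.

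Other existence results cover cyclic systems~\cite{AS06}, cactus graphs~\cite{Arc11}, complex-balanced equilibria~\cite{BMR20}, rank-one interconnections~\cite{SPM21} and block versions of diagonal dominance~\cite{SZP20}. In the converse direction, stability alone implies very little, and stability for all \emph{constant} time scales does not imply diagonal stability~\cite{Cro78}. Stability under arbitrary \emph{delays} between the species does force an $\mH$ matrix~\cite{CM69,HS00}, but for that very reason it excludes many symmetric stable systems.

Between these lies stability under \emph{time-varying} time scales, whose discrete counterpart is studied in the theory of desynchronised systems~\cite{KKKK84}. This hypothesis is natural for reaction networks. It holds for symmetric stable drifts, and whenever a norm is a Lyapunov function for all admissible kinetics, as in the structural stability theory of~\cite{BG14,AA16,AA15}. It is the setting of this paper.

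\emph{Contributions.} We measure the distance from having Gramians by the factor by which the (negative) diagonal of $A$ must be multiplied. Under the hypothesis above, with uniform dilution allowed, we show the following.
\begin{itemize}
\item One inconsistent interaction in a bimolecular network is enough to rule out structured Gramians for a given retained species.
\item A factor $O(\chi)$ gives diagonal Gramians if the species split into $\chi$ monotone modules. A factor $O(\sqrt\ell)$ gives an $\mH$ matrix if $\ell\ge1$ interactions are inconsistent.
\item Both orders are optimal, even for Gramians with two full blocks. The examples have dilution and high molecularity.
\item If all inconsistent cycles are much longer than $\log(\ell+2)$, a factor close to one gives an $\mH$ matrix. The logarithmic threshold cannot be lowered.
\end{itemize}
Thus, in the worst case over this class for a given $\ell$, semidefinite programming gains only a constant factor over the linear algebra of~\cite{SA15}. We know of no earlier bounds of this kind that hold without delays and do not depend on the size of the network.

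\textbf{\emph{Organisation.}} Section~\ref{s:prel} contains the definitions. The main lower bound is proved in Section~\ref{s:lower} and the upper bounds in Section~\ref{s:upper}. Section~\ref{s:ex} gives further examples, including the one for long cycles. A technical lemma is left to the Appendix.

\textbf{\emph{Notation.}} We write $A^\ast$ for the conjugate transpose, $\rho(A)$ for the spectral radius, $\prec$ for the definite order and $\one$ for the vector of ones. The symbols $\le$, $|\cdot|$ and $\max$ act entrywise, and $x^\pm=\max(\pm x,0)$. For an index set $U$, the vector $x_U$ and the matrix $J_U$ are obtained by setting to zero the entries outside $U$ and $U\times U$, respectively. A norm is \emph{absolute} if $|x|\le|y|$ implies $\|x\|\le\|y\|$.

\section{Preliminaries}\label{s:prel}
\subsection{Structured Gramians and Near Monotonicity}
Split the species into a retained group and the rest. \emph{Structured Gramians} are positive definite solutions of
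\[
AP+PA^\ast+BB^\ast\prec0,\qquad A^\ast Q+QA+C^\ast C\prec0
\]
that are block-diagonal with respect to this splitting. By scaling and inversion, either inequality has such a solution if and only if
\begin{equation}\label{eq:lyap}
A^\ast Q+QA\prec0\quad\text{for some } Q=\diag(Q_1,Q_2)\succ0 .
\end{equation}
So $B$ and $C$ play no role in existence. If $Q$ can be taken diagonal, then $A$ is \emph{diagonally stable} and every splitting is allowed.

Let $A$ have a negative diagonal, and write
\[
A=\Delta(J-I),\qquad A_{[\gamma]}=\Delta(J-\gamma I),
\]
where $\Delta=\diag(|a_{11}|,\dots,|a_{nn}|)$, so that $J$ has a zero diagonal. For $\gamma\ge1$, passing to $A_{[\gamma]}$ amounts to adding first-order degradation together with a compensating inflow. Put
\begin{align*}
h(A)&=\rho(|J|),\\
\nu(A)&=\inf\{\gamma>0: A_{[\gamma]}\text{ is diagonally stable}\}.
\end{align*}
The matrix $A_{[\gamma]}$ is diagonally stable for all $\gamma>\nu(A)$. It is strictly diagonally dominant after scaling exactly when $\gamma>h(A)$. The existence result of~\cite{HS85,SA15} therefore gives $\nu(A)\le h(A)$.

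The \emph{interaction graph} is the undirected multigraph with one edge $\{i,j\}$, carrying the sign of $a_{ij}$, for each nonzero off-diagonal entry $a_{ij}$. A cycle, possibly of length two, is \emph{inconsistent} if the product of its signs is negative.

\begin{defn}
A set $U$ of species is a \emph{monotone module} if there are signs $s_i=\pm1$ with $s_is_ja_{ij}\ge0$ for all distinct $i,j\in U$. We denote by $\chi(A)$ the least number of monotone modules that partition the species. We denote by $\ell(A)$ the minimum, over $s\in\{\pm1\}^n$, of the number of ordered pairs $i\ne j$ with $s_is_ja_{ij}<0$.
\end{defn}

Hence $\ell(A)$ counts the interactions that must be deleted to obtain a monotone network (cf.~\cite{Son07}). A bound on $\chi(A)$ places no restriction on the interactions between modules.

\subsection{Varying Time Scales}
In time-scale separation, some rows of the drift are multiplied by a large constant. We give each species its own multiplier and let it change over time.

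\begin{defn}\label{def:robust}
A matrix $A_0$ with a negative diagonal is \emph{time-scale robust} if for every $\delta>0$ there is $K$ such that all solutions of
\begin{equation}\label{eq:switch}
\dot x=D(t)A_0x,
\end{equation}
with $D(t)$ diagonal, piecewise constant and $0\le D(t)\le I$, satisfy $\|x(t)\|_2\le Ke^{\delta t}\|x(0)\|_2$ for $t\ge0$. The class $\cR$ consists of the matrices $A=A_0-\lambda I$, where $A_0$ is time-scale robust and $\lambda\ge0$ is a dilution rate.
\end{defn}

The Lyapunov functions used in the next statement are standard. For the last one see~\cite{ADS10,AA16}.

\begin{prop}\label{prop:class}
A matrix $A_0$ with a negative diagonal is time-scale robust in each of the following cases:

(i) $h(A_0)<1$;

(ii) $A_0$ is symmetric and negative definite;

(iii) some norm on the range of $A_0$ is nonincreasing along $\dot y=A_0Dy$ for all diagonal $D\ge0$;

(iv) $A_0=SF$, where every row of $S$ has at most two nonzero entries, these entries are $\pm1$, and $S_{ij}F_{ji}<0$ whenever $F_{ji}\ne0$.
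\end{prop}
\begin{proof}
Along~\eqref{eq:switch}, a weighted maximum norm is nonincreasing in case (i), and $-x^\ast A_0x$ is nonincreasing in case (ii). In case (iii), $y=A_0x$ solves $\dot y=A_0Dy$. Hence $\dot x=Dy$ is bounded and $x$ grows at most linearly.

In case (iv), $r=Fx$ solves $\dot r=FDSr$. Species $i$ contributes $-|F_{ji}|d_{ii}$ to the diagonal entry of row $j$ of $FDS$, and at most the same amount in modulus to the rest of that row. So $\|r\|_\infty$ is nonincreasing, and $\dot x=DSr$ is again bounded.
\end{proof}

If $F$ is the Jacobian of the rates, then passing from $SF$ to $SFD$ only changes the kinetics. A rate-independent Lyapunov norm therefore gives case (iii).

\section{Networks without Structured Gramians}\label{s:lower}
Our first result limits any extension of the existence theorem to nearly monotone networks.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every integer $m\ge1$ and dilution rate $\lambda\in(0,c]$, there is a mass-action network with $6m$ species and a positive steady state whose drift matrix $A$ is Hurwitz, belongs to $\cR$ and satisfies
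\[
\chi(A)\le2m,\qquad \ell(A)\le7m^2-6m .
\]
If the first $m$ species are retained, then $A_{[\gamma]}$ has no structured Gramians for any $\gamma\in[1,1+cm]$.

For $m=1$ one may also take $\lambda=0$. The network is then at most bimolecular, has no conservation law, and has $\ell(A)=1$.
\end{theorem}

The construction starts from an assembly line in which the monomer $X$ is consumed in the first and the last step:
\begin{equation}\label{eq:net}
\begin{gathered}
X+Y\xrightarrow{1}Z_1\xrightarrow{2}Z_2\xrightarrow{3}Z_3\xrightarrow{4}Z_4,\\
X+Z_4\xrightarrow{5}\emptyset,\qquad Y\xrightarrow{6}\emptyset .
\end{gathered}
\end{equation}
The labels number the reactions. Let $b=250$ and $0<\epsilon\le1$, and supply $X$ and $Y$ at the constant rates $2$ and $1+\epsilon/b$. Choose the rate constants so that, at the concentrations
\[
(X,Y,Z_1,Z_2,Z_3,Z_4)=(1,\,1/b,\,1,\,1,\,1,\,1/b),
\]
reactions $1$ to $5$ have flux $1$ and reaction $6$ has flux $\epsilon/b$. This point is a steady state. The linearised rates are
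\begin{equation}\label{eq:rates}
\begin{gathered}
r_1=x+by,\quad r_2=z_1,\quad r_3=z_2,\\
r_4=z_3,\quad r_5=x+bz_4,\quad r_6=\epsilon y .
\end{gathered}
\end{equation}
Let $F$ be the matrix of~\eqref{eq:rates} and $S$ the stoichiometry matrix of~\eqref{eq:net}. The drift is
\[
G_\epsilon=SF=\begin{pmatrix}
-2&-b&0&0&0&-b\\
-1&-b-\epsilon&0&0&0&0\\
1&b&-1&0&0&0\\
0&0&1&-1&0&0\\
0&0&0&1&-1&0\\
-1&0&0&0&1&-b
\end{pmatrix}.
\]

Each species takes part in exactly two of the six reactions, so Proposition~\ref{prop:class}(iv) applies. The same calculation shows that $\|f-f(x_{ss})\|_\infty$ is nonincreasing along the nonlinear dynamics, for all smooth kinetics in which each rate is a nondecreasing function of its reactants alone. Nevertheless, the rest of the network is not passive when seen from $X$.

\begin{lem}\label{lem:passive}
There is $c_0>0$ such that for every diagonal $\Gamma$ with $0\le\Gamma\le c_0I$ one can find $u\in\mathbb C^5$ and $\psi\in\mathbb C$ with
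\begin{equation}\label{eq:test}
(G_0-\Gamma)\begin{pmatrix}1\\u\end{pmatrix}=\begin{pmatrix}-\psi\\2\iu\,u\end{pmatrix},\qquad \re\psi<0 .
\end{equation}
\end{lem}
\begin{proof}
The lower right $5\times5$ block of $G_0-\Gamma$ is real and triangular, so $2\iu$ is not one of its eigenvalues. The equation in~\eqref{eq:test} therefore determines $u$ and $\psi$ as continuous functions of $\Gamma$, and it suffices to treat $\Gamma=0$.

Put $s=2\iu$ and $x=1$. The last five rows read $sy=-r_1$ and $sz_k=r_k-r_{k+1}$ for $k=1,\dots,4$. Together with~\eqref{eq:rates} they give
\[
r_1=\frac{s}{s+b},\quad r_4=\frac{r_1}{(1+s)^3},\quad r_5=\frac{s+br_4}{s+b}.
\]
The first row gives
\[
\psi=r_1+r_5=\frac{2s}{s+b}+\frac{bs}{(s+b)^2(1+s)^3}.
\]
Since $(1+2\iu)^{-3}=(-11+2\iu)/125$, we obtain
\[
\re\psi=\frac{8}{b^2+4}-\frac{4b\,(b^2+22b-4)}{125\,(b^2+4)^2}.
\]
For $b=250$ this equals $8(8-22b)/(b^2+4)^2<0$.
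\end{proof}

\begin{proof-of}{Theorem~\ref{thm:lower}}
Let $c=\min(1,c_0/254)$ and $\epsilon=c$. Replace every species in~\eqref{eq:net} by $m$ species that react together, so that $X$ becomes $X^1+\dots+X^m$, and so on. Give each new species the concentration and supply of its parent, and choose the rate constants so that the fluxes are unchanged. Finally add the flow term $\lambda(x_{ss}-x)$. The drift matrix is $A=A_0-\lambda I$, where
\[
A_0=(S\otimes\one)(F\otimes\one^\ast)=G_\epsilon\otimes\one\one^\ast,\qquad\one\in\R^m .
\]
Proposition~\ref{prop:class}(iv) gives $A\in\cR$.

\emph{Stability.} By~\eqref{eq:rates}, $F$ is invertible. So is $S$, because $Sr=0$ forces $r_1=\dots=r_5$, $r_1+r_5=0$ and $r_1+r_6=0$. In particular,~\eqref{eq:net} has no conservation law. The matrix $FS$ is invertible and weakly row diagonally dominant with a negative diagonal, so it is Hurwitz by Gershgorin's theorem. Hence $G_\epsilon$, which is similar to it, is Hurwitz. The eigenvalues of $A_0$ are those of $mG_\epsilon$ and, if $m\ge2$, zero. Thus $A$ is Hurwitz in all the stated cases.

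\emph{Near monotonicity.} For $a=1,\dots,m$, the sets $\{X^a\}$ and $\{Y^a,Z_1^a,\dots,Z_4^a\}$ are monotone modules, so $\chi(A)\le2m$. After the sign of $x$ is reversed, the only negative off-diagonal entry of $G_\epsilon$ is in position $(3,1)$. Hence $\ell(A)\le m^2+6m(m-1)$. The triangle $X,Y,Z_1$ is inconsistent, so $\ell(A)=1$ when $m=1$.

\emph{Absence of Gramians.} Let $1\le\gamma\le1+cm$, and let $-\Delta_\epsilon$ be the diagonal part of $G_\epsilon$. For every $v\in\mathbb C^6$,
\begin{gather*}
A_{[\gamma]}(v\otimes\one)=m\big((G_0-\Gamma)v\big)\otimes\one,\\
\Gamma=\epsilon\,e_2e_2^\ast+\frac{\gamma-1}{m}\,\Delta_\epsilon+\frac{\gamma\lambda}{m}\,I .
\end{gather*}
Here $0\le\Gamma\le(c+251c+2c)I\le c_0I$. Take $u$ and $\psi$ from Lemma~\ref{lem:passive}, and let $\zeta$ have the blocks $\zeta_1=\one$ and $\zeta_2=u\otimes\one$. Then $A_{[\gamma]}\zeta$ has the blocks $-m\psi\zeta_1$ and $2\iu m\zeta_2$. For any $Q=\diag(Q_1,Q_2)\succ0$ it follows that
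\[
\re\big(\zeta^\ast QA_{[\gamma]}\zeta\big)=-m\,(\re\psi)\,\zeta_1^\ast Q_1\zeta_1>0 .
\]
So $A_{[\gamma]}$ violates~\eqref{eq:lyap}.
\end{proof-of}

\section{Matching Conditions for Existence of Diagonal Gramians}\label{s:upper}
Theorem~\ref{thm:lower} gives $h(A)\ge\nu(A)\ge1+cm$. We now show that, up to a constant, nothing worse happens in $\cR$.

We use Grothendieck's inequality: for every real matrix $(m_{ij})$ and all unit vectors $u_i,u'_j$ in a real Hilbert space,
\begin{equation}\label{eq:groth}
\sum_{i,j}m_{ij}\langle u_i,u'_j\rangle\le K_G\max_{\sigma_i,\tau_j=\pm1}\sum_{i,j}m_{ij}\sigma_i\tau_j,
\end{equation}
where $K_G<1.79$ is an absolute constant~\cite{Kri79}.

\begin{theorem}\label{thm:upper}
Let $A\in\cR$, $\chi=\chi(A)$ and $\ell=\ell(A)$. Then:

(i) $\nu(A)\le1+4K_G\,\chi$;

(ii) $h(A)\le5+28\sqrt\ell$;

(iii) if $p\ge1$ is an integer and there is no inconsistent cycle of length at most $4p+1$, then
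\[
h(A)\le\big((2p+1)(\ell+1)\big)^{1/p}.
\]
\end{theorem}

Combining the two theorems, for $\chi\ge2$ and $\ell\ge1$ we obtain
\begin{gather*}
\sup_{\chi(A)\le\chi}\nu(A)=\Theta(\chi),\\
\sup_{\ell(A)\le\ell}\nu(A)=\Theta(\sqrt\ell),\qquad
\sup_{\ell(A)\le\ell}h(A)=\Theta(\sqrt\ell),
\end{gather*}
where the suprema run over Hurwitz matrices in $\cR$ of all sizes. The bound in (iii) tends to one as $p/\log(\ell+2)\to\infty$. In that regime the conjectured link with $\mH$ matrices becomes exact.

The theorem also has a meaning for the unmodified network. If $\gamma>\max(1,\nu(A))$ and $\alpha=(\gamma-1)\max_i|a_{ii}|$, then $A-\alpha I$ is diagonally stable. Applying~\cite[Theorem~4]{SA15} to this shifted drift gives an error bound for signals weighted by $e^{-\alpha t}$.

All three parts rest on one observation. Inside a monotone module, raising one coordinate never obstructs raising another, so updates made one at a time can imitate a simultaneous update.

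\begin{lem}\label{lem:norm}
Let $\Delta(J-I)$ be time-scale robust, let $L=J-I$, and fix $\kappa>1$ and an integer $p\ge1$. There is an absolute norm on $\R^n$ such that, for every monotone module $U$,
\begin{align}
\|(Lx)_U\|&\le4\kappa\|x\| &&\text{for all }x,\label{eq:one}\\
\big\||J_U|^px\big\|&\le(2p+1)\kappa\|x\| &&\text{for all }x\ge0.\label{eq:many}
\end{align}
\end{lem}
\begin{proof}
A \emph{move} replaces one coordinate $x_i$ by a number between $x_i$ and $(Jx)_i$. Let $\beta=\kappa^{1/(pn)}$. By Lemma~\ref{lem:moves} in the Appendix, there is a norm $N$ that grows by a factor of at most $\beta$ in each move. Define the absolute norm
\[
\|x\|=\max\{N(z):|z|\le|x|\}\ge N(x).
\]
Fix $U$. Changing the signs of some coordinates, and transforming $J$ and $N$ accordingly, does not affect $\|\cdot\|$. We may therefore assume that $J_U\ge0$.

Let $y\in\R^n$, $r=(Ly)_U$ and $0\le z\le r^+$. Then $y+z$ can be reached from $y$ in at most $n$ moves. Indeed, raise the coordinates with $z_i>0$ one after another. Initially $y_i+z_i\le(Jy)_i$, and raising other coordinates in $U$ can only increase the right-hand side. Consequently
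\begin{equation}\label{eq:reach}
N(y+z)\le\beta^nN(y)\qquad\text{for }0\le z\le r^+ .
\end{equation}
Any $z$ with $|z|\le r^+$ equals $(y+z^+)-(y+z^-)$, so
\begin{equation}\label{eq:plus}
\|r^+\|\le2\beta^nN(y).
\end{equation}
Replacing $y$ by $-y$ gives the same bound for $r^-$. This proves~\eqref{eq:one}.

For~\eqref{eq:many}, set $y^0=x_U$ and
\[
y^{k+1}=\max(y^k,J_Uy^k)=y^k+\big((Ly^k)_U\big)^+ ,
\]
where the second equality holds because each $y^k$ is supported on $U$. By~\eqref{eq:reach}, $N(y^k)\le\beta^{kn}\|x\|$. By~\eqref{eq:plus}, $\|y^{k+1}-y^k\|\le2\kappa\|x\|$ for $k<p$. Hence $\|y^p\|\le(2p+1)\kappa\|x\|$. Induction gives $0\le J_U^px\le y^p$, and the claim follows.
\end{proof}

Part (i) passes from an absolute norm to a weighted Euclidean one. The use of Grothendieck's inequality for this step is borrowed from Banach lattice theory (cf.~\cite{JJ78}). Part (ii) uses the familiar construction of an independent set from a random ordering~\cite{AlS16}.

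\begin{proof-of}{Theorem~\ref{thm:upper}}
Dilution leaves the interaction graph unchanged and increases neither $h$ nor $\nu$. So assume that $A$ is time-scale robust, and use the norm of Lemma~\ref{lem:norm}. In each part we let $\kappa\downarrow1$ at the end.

(i) \emph{Few modules.} Summing~\eqref{eq:one} over a partition into modules gives $\|Lx\|\le4\kappa\chi\|x\|$.

Suppose that $\gamma>1$ and $A_{[\gamma]}$ is not diagonally stable. The matrices $Q(J-\gamma I)+(J-\gamma I)^\ast Q$, with $Q\succ0$ diagonal, then form a convex cone that misses the negative definite cone. Separating the two cones (cf.~\cite{BBP78}) yields a nonzero real $Y\succeq0$ with
\[
\big((J-\gamma I)Y\big)_{ii}\ge0\qquad\text{for all }i .
\]
Write $Y_{ij}=a_ia_j\langle u_i,u_j\rangle$ with $a\ge0$ and unit vectors $u_i$. Whenever $a_i>0$,
\[
(\gamma-1)a_i\le\sum_jL_{ij}a_j\langle u_i,u_j\rangle .
\]
Choose $q$ of dual norm at most one with $q^\ast a=\|a\|$. The dual norm is also absolute, so we may take $q\ge0$ with $q_i=0$ whenever $a_i=0$. Multiply by $q_i$, sum over $i$ and apply~\eqref{eq:groth}:
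\begin{align*}
(\gamma-1)\|a\|&\le K_G\max_{\sigma,\tau}\sum_{i,j}\sigma_iq_iL_{ij}a_j\tau_j\\
&\le4\kappa\chi K_G\|a\| .
\end{align*}
Since $a\ne0$, we conclude that $\gamma\le1+4K_G\chi$.

(ii) \emph{Few inconsistent interactions.} Here and in (iii), change signs so that $J$ has exactly $\ell$ negative entries. Write $h=h(A)$, and let $v\ge0$ be nonzero with $|J|v=hv$. The case $\ell=0$ is covered by (iii), so let $d=\lfloor\sqrt\ell\rfloor\ge1$.

Call $i$ and $j$ \emph{rivals} if $J_{ij}<0$ or $J_{ji}<0$. Call a species a \emph{hub} if it has more than $d$ rivals, and \emph{ordinary} otherwise. There are at most $2\ell/(d+1)\le2\sqrt\ell$ hubs. A set is \emph{admissible} if it is a single hub, or consists of ordinary species no two of which are rivals. Admissible sets are monotone modules. Let $U$ maximise $\|v_U\|$ among them, and let $\mu>0$ be the maximum. Let $v'$ be the restriction of $v$ to the ordinary species.

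Order the ordinary species uniformly at random, and let $W$ contain those that precede all their ordinary rivals. Then $W$ is admissible, and contains each ordinary species with probability at least $1/(d+1)$. Hence $v'\le(d+1)\E v_W$, and
\begin{equation}\label{eq:ord}
\|v'\|\le(d+1)\mu,\qquad\|v\|\le(1+3\sqrt\ell)\mu .
\end{equation}

Suppose first that $U=\{i\}$ is a hub. Choose $x$ with $|x|=v$ and $(Lx)_i=(|L|v)_i=(h+1)v_i$. Then~\eqref{eq:one} and~\eqref{eq:ord} give $h+1\le4\kappa(1+3\sqrt\ell)$, which is enough.

Otherwise $v_U=v'_U$. Since $|J|=J+2J^-$, we have
\begin{multline}\label{eq:split}
(h-1)v_U=\big(|J|(v-v')\big)_U\\
+(Lv')_U+2(J^-v')_U .
\end{multline}
As $|J|e_j\le|Le_j|$, inequality~\eqref{eq:one} shows that each hub $j$ contributes at most $4\kappa\mu$ to the norm of the first term. That term therefore has norm at most $8\kappa\sqrt\ell\,\mu$. By~\eqref{eq:one} and~\eqref{eq:ord}, the second has norm at most $4\kappa(d+1)\mu$.

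For the third term, let $x$ be $v_W$ with independent uniform signs attached to its entries. Fix $i\in U$. For each ordinary $j$ with $J_{ij}<0$, let $\mathcal E_j$ be the event that $j$ comes first among the ordinary species that are rivals of $i$ or of $j$. There are at most $2d$ such species, $j$ included, so $\mathcal E_j$ has probability at least $1/(2d)$. The events are disjoint, because only one ordinary rival of $i$ comes first. For any ordering in $\mathcal E_j$ we have $j\in W$, and so the average of $|(Lx)_i|$ over the signs is at least $|J_{ij}|v_j$. Therefore
\[
(J^-v')_i\le2d\,\E|(Lx)_i|\qquad\text{for all }i\in U,
\]
and~\eqref{eq:one} gives $\|(J^-v')_U\|\le8\kappa d\mu$.

Taking norms in~\eqref{eq:split} and dividing by $\mu$, we find
\[
h-1\le\kappa\big(8\sqrt\ell+4(d+1)+16d\big)\le\kappa\big(4+28\sqrt\ell\big).
\]

(iii) \emph{Long inconsistent cycles.} Every ball of radius $2p$ in the interaction graph is a monotone module. To see this, choose signs that make the edges of a breadth-first tree positive. Any other edge of the ball closes a cycle of length at most $4p+1$ with the tree, so it becomes positive too.

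Pick one endpoint $i_k$ of each of the $\ell$ negative entries of $J$. Let $U_k$ be the ball of radius $2p$ around $i_k$. Let $U_0$ be the complement of $\{i_1,\dots,i_\ell\}$, which is also a module. Partition the species into possibly empty sets $V_0,\dots,V_\ell$, where $V_k$ lies within distance $p$ of $i_k$ for $k\ge1$, and $V_0$ consists of the species farther than $p$ from every $i_k$.

A walk of length $p$ that starts in $V_k$ stays in $U_k$. Hence
\[
h^pv=\sum_{k=0}^\ell|J|^pv_{V_k}=\sum_{k=0}^\ell|J_{U_k}|^pv_{V_k},
\]
and~\eqref{eq:many} gives $h^p\le\kappa(2p+1)(\ell+1)$.
\end{proof-of}

\section{Examples}\label{s:ex}
\subsection{Toy Examples}
Stability alone cannot replace the hypothesis of Theorem~\ref{thm:upper}. The negative feedback loop
\[
\dot x_1=-\varepsilon(x_1+gx_3),\quad\dot x_2=x_1-x_2,\quad\dot x_3=x_2-x_3
\]
has $\ell=1$, and for each $g>0$ it is Hurwitz when $\varepsilon>0$ is small. By the secant criterion~\cite{AS06}, $A_{[\gamma]}$ is diagonally stable exactly when $g<8\gamma^3$. So $\nu=g^{1/3}/2$ is unbounded.

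Part (i) does not hold with $h$ in place of $\nu$. Let $O$ be a $k\times k$ orthogonal matrix with entries $\pm k^{-1/2}$. Then
\[
A=\begin{pmatrix}-2I&O\\O^\ast&-2I\end{pmatrix}
\]
is symmetric and negative definite, with $\chi\le2$ and $h=\sqrt k/2$. Thus (i) reaches networks that are arbitrarily far from $\mH$ matrices.

The order in part (ii) is attained without dilution as well. The $n\times n$ matrix $-I-\one\one^\ast$ is time-scale robust, with $\ell<n^2$ and $h=(n-1)/2$.

\subsection{Michaelis--Menten Kinetics with Dilution}
If only diagonal Gramians are sought, an obstruction already appears in the mechanism $X+E\rightleftharpoons Z\to E$, where the product is not tracked. At a positive point the linearised rates are $r_1=\alpha_1x+\alpha_2e-k_{-1}z$ and $r_2=k_2z$, with positive coefficients. The Jacobian $A_0$ is time-scale robust by Proposition~\ref{prop:class}(iv).

Put $\alpha_3=k_{-1}+k_2$ and $\theta=k_{-1}/\alpha_3<1$. In the coordinates $u=(\alpha_1x,\alpha_2e,-\alpha_3z)$ the Jacobian becomes
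\[
\tilde A=-\diag(\alpha_1,\alpha_2,\alpha_3)\begin{pmatrix}1&1&\theta\\1&1&1\\1&1&1\end{pmatrix}.
\]
For $u=(3+\iu\omega,\,-1-2\iu\omega,\,-1+\iu\omega)$, the three numbers $\re(\bar u_i(\tilde Au)_i)$ are
\[
\alpha_1\big((1-\theta)(\omega^2-3)-3\big),\qquad\alpha_2,\qquad\alpha_3 .
\]
All are positive for large $\omega$. Hence $A_0-\lambda I$ is not diagonally stable once $\lambda$ is small enough. This obstruction involves the almost conserved amount of enzyme, and disappears if $E$ can be eliminated. The network~\eqref{eq:net} has no conservation law with which to eliminate a species.

\subsection{Long Inconsistent Cycles}
The last example shows that the ratio $p/\log(\ell+2)$ in Theorem~\ref{thm:upper}(iii) must tend to infinity if the bound on $h$ is to approach one.

\begin{prop}\label{prop:girth}
For all integers $g\ge3$ and $k\ge1$ there is a symmetric negative definite $A$ with $\ell(A)\le2^{g+3}$, with no inconsistent cycle shorter than $kg$, and with $h(A)\ge1+1/(41k^2)$.
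\end{prop}
\begin{proof}
There is a cubic graph of girth at least $g$ on at most $2^{g+1}$ vertices~\cite{ES63}. By~\cite{MSS15}, its edges have signs $s_{ab}$ such that every eigenvalue of the signed adjacency matrix is at most $2\sqrt2$. Since $3-2\sqrt2>1/6$,
\begin{equation}\label{eq:mss}
\sum_ax_a^2\le6\sum_{\text{edges }ab}(x_a-s_{ab}x_b)^2 .
\end{equation}
Replace each edge by a path of $k$ edges, one with the original sign and the others positive. Let $\Sigma$ be the new signed adjacency matrix and $K$ the diagonal matrix of degrees. Write $T=x^\ast(K-\Sigma)x=\sum_{ab}T_{ab}$, where $T_{ab}$ is the sum of $(x_i-\Sigma_{ij}x_j)^2$ along the path from $a$ to $b$.

By the Cauchy--Schwarz inequality, $(x_a-s_{ab}x_b)^2\le kT_{ab}$, and each vertex $i$ of this path satisfies $x_i^2\le x_a^2+x_b^2+2kT_{ab}$. Summing over both ends of all new edges and using~\eqref{eq:mss} gives
\[
x^\ast Kx\le6k\sum_ax_a^2+4k^2T\le40k^2T .
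\]
With $\tau=1/(41k^2)$, the matrix $A=\Sigma-(1-\tau)K$ is therefore negative definite. Since $K^{-1}|\Sigma|$ is stochastic, $h(A)=1/(1-\tau)$. There are at most $3\cdot2^{g+1}$ negative off-diagonal entries. Cycles of length two are consistent, and all others have length at least $kg$.
\end{proof}

\section{Conclusion}
Near monotonicity does not guarantee structured Gramians, even together with a rate-independent Lyapunov function. Within the class $\cR$, however, it controls the distance from having them. The worst-case factor is of order $\chi$ in the number of monotone modules, and of order $\sqrt\ell$ in the number of inconsistent interactions. The latter order is already achieved by the $\mH$ matrix construction of~\cite{SA15}.

Some questions remain. The constants in Theorems~\ref{thm:lower} and~\ref{thm:upper} are far apart. Theorem~\ref{thm:upper}(iii) and Proposition~\ref{prop:girth} agree on the threshold, but not on the rate at which $h$ approaches one. Our examples with large $\nu$ rely on dilution to be Hurwitz, and we do not know whether $\nu$ is bounded on Hurwitz time-scale robust matrices. Finally, the lower bounds concern Gramians, and do not exclude good structured reduced models obtained by other means.

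\appendices
\section{A Technical Lemma for the Proof of Theorem~\ref{thm:upper}}
The following is a version of the Rota--Strang construction~\cite{RS60}.

\begin{lem}\label{lem:moves}
Let $\Delta(J-I)$ be time-scale robust and let $\beta>1$. There is a norm $N$ in which all the matrices
\[
T_{i,\theta}=I+\theta\,e_ie_i^\ast(J-I),\qquad 1\le i\le n,\quad0\le\theta\le1,
\]
have induced norm at most $\beta$.
\end{lem}
\begin{proof}
For $\delta>0$, let $N(x)$ be the supremum of $e^{-\delta t}\|x(t)\|_2$ over $t\ge0$ and over all solutions of~\eqref{eq:switch} with $x(0)=x$. By Definition~\ref{def:robust} this is finite, and it is a norm. Concatenating schedules shows that every transition matrix over time $t$ has induced norm at most $e^{\delta t}$.

Fix $\theta\in(0,1)$. As $J$ has a zero diagonal, $T_{i,\theta}$ is the transition matrix for $D=e_ie_i^\ast$ over the time $t_i=-\log(1-\theta)/\Delta_{ii}$. Its norm is thus at most $\beta_0=\max_ie^{\delta t_i}$. From
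\[
T_{i,1}=T_{i,\theta}-\frac{1-\theta}{\theta}\,(I-T_{i,\theta}),
\]
the norm of $T_{i,1}$ is at most $\beta_0+(1-\theta)(1+\beta_0)/\theta$. This is below $\beta$ if we first take $\theta$ close to one and then $\delta$ small. Every other matrix in the statement is a convex combination of $I$ and some $T_{i,1}$.
\end{proof}

\end{document}
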